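# A Short Proof of the Error Bound for Hierarchical Active Transfer Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the bound of Kale, Ghazvininejad, Ramakrishna, He and Liu on the target label imputation error of *Hierarchical Active Transfer Learning* (HATL). The VC dimension of their hypothesis class equals the number of distinct sample points, and this alone proves the bound when no target point is repeated. In general, the bound follows from an identity, the triangle inequality and a single exponential moment estimate, once the error on the pooled data is known to be small. We include a short proof of that last fact, which is due to Dasgupta and Hsu. The argument keeps the original constants and query budget, and it also applies to any fixed hypothesis class of finite VC dimension.

## 1 Introduction

When labels in a *target* domain are expensive, a learner can borrow labels from a related *source* domain, or it can query a few labels and infer the rest. HATL [8] does both. It clusters the two samples together and gives each point the estimated majority label of its cluster.

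The clustering procedure controls the error on the *pooled* sample. This does not by itself control the target error, since a small target sample could contain all of the mistakes. The main theorem of [8] limits this effect in terms of the distance between the domains. Its proof passes from empirical target error to true target risk, then to true pooled risk, and back to empirical pooled error. It imports a uniform convergence lemma for the first and last steps and a domain adaptation lemma for the middle one.

In this paper we subtract the pooled error from the target error at the outset. The difference is determined by the empirical mass of one set of labeled points, namely the data set that HATL outputs. That set has exactly $D$ elements, where $D$ is the VC dimension in the theorem. Thus we need only one deviation bound, for sets of a given size, and we prove it directly.

Section 2 discusses earlier work, and Section 3 describes the setting. We state and prove the theorem in Section 4 and conclude in Section 5. The appendix treats the pooled error.

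## 2 Related Work

[8] introduces HATL and states the result proved here as its Theorem 4.1. We know of no other proof. That proof applies a uniform convergence lemma for a fixed class to a class built from the sample, a step that our argument avoids.

[5] introduces *Hierarchical Sampling for Active Learning* (HSAL), on which HATL is based, and bounds its imputation error. [8] uses this bound as a black box. Our Lemma 4.1 is the same result. Its proof in the appendix follows the ideas of [5], in particular that refining a cluster with admissible labels increases its error by at most a constant factor.

[1] and [2] develop the domain adaptation bounds used in [8]. We keep only their triangle inequality argument, which appears as (4.1).

[6] and [4] improve the constants in VC inequalities by using a large ghost sample. Our Lemma 4.2 takes from [4] the device of grouping each observation with several independent copies of itself. We combine it with averaging over subsamples, in the spirit of the treatment of two-sample statistics in [7]. Describing a classifier by a small labeled set is familiar from sample compression [9].

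## 3 The Framework

**3.1 Notation:** We draw $N_{\mathrm S}\ge1$ points from $\mathcal D_{\mathrm S}$ and $N_{\mathrm T}\ge1$ points from $\mathcal D_{\mathrm T}$, all independently. Their labels in $\{\pm1\}$ are given by $f_{\mathrm S}$ and $f_{\mathrm T}$. Put $\alpha=N_{\mathrm T}/(N_{\mathrm S}+N_{\mathrm T})$. A cluster tree $T$ is a binary tree whose leaves are the distinct sample points. A *pruning* $P$ is a set of nodes whose clusters partition the sample. A *labeling* $L$ gives each of these nodes a label, and hence imputes a label $\hat y(x)$ to each sample point $x$.

Let $\epsilon_{\mathrm S}(P)$, $\epsilon_{\mathrm T}(P)$ and $\epsilon(P)$ be the fractions of wrongly imputed labels in the source, target and pooled samples, counted with multiplicity. Thus $\epsilon(P)=\alpha\epsilon_{\mathrm T}(P)+(1-\alpha)\epsilon_{\mathrm S}(P)$. The true risks of a classifier $h$ are $R_{\mathrm S}(h)=\mathcal D_{\mathrm S}\{h\ne f_{\mathrm S}\}$ and $R_{\mathrm T}(h)=\mathcal D_{\mathrm T}\{h\ne f_{\mathrm T}\}$. For a hypothesis class $\mathcal H$, define

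$$d_{\mathcal H\Delta\mathcal H}=2\sup_{h,h'\in\mathcal H}\big|\mathcal D_{\mathrm S}\{h\ne h'\}-\mathcal D_{\mathrm T}\{h\ne h'\}\big|,\qquad \varepsilon^*_{\mathrm{ST}}=\inf_{h\in\mathcal H}\big(R_{\mathrm S}(h)+R_{\mathrm T}(h)\big).$$

Logarithms are natural, and suprema are assumed to be measurable.

**3.2 A Brief Review of HATL:** HATL starts from the pruning $\{\mathrm{root}\}$. It receives labels in batches of size $b$, and after each batch it refines $(P,L)$ by the rules of HSAL, which we give in the appendix. It outputs the labeled set $\mathcal Y=\{(x,\hat y(x)):x\text{ is a leaf of }T\}$.

We adopt the sampling assumption under which the theorem is asserted in [8, Section 4.2], namely that of [5, Theorem 1]. Each label, including the initial source labels, is obtained by choosing a cluster with probability proportional to its size and then a uniform point in it. The queries are therefore independent uniform draws from the pooled sample.

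**3.3 The Hypothesis Class:** We treat two cases together. The first is the class specified in [8].

* **(A)** $\mathcal H$ consists of the one nearest neighbor classifiers obtained by relabeling the points of $T$ with a pair $(P,L)$. Distance ties are broken by a fixed rule.
* **(B)** $\mathcal H$ is any class fixed before sampling, with finite VC dimension $D\ge1$, that contains a classifier agreeing with HATL's imputed labels.

In both cases, let $h_P\in\mathcal H$ be a classifier that agrees with $\hat y$ on the sample.

In case (A), the leaves themselves form a pruning and can be labeled arbitrarily. So $\mathcal H$ shatters the leaves, and it has exactly one member for each labeling of them. Its VC dimension is therefore

$$D=\text{number of leaves}=|\mathcal Y|.\tag{3.1}$$

## 4 Theoretical Analysis

We first state the theorem, with an explicit expression in place of the term $\widetilde O(\epsilon(P^*)+\eta)$ of [8].

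**THEOREM 4.1.** *Let $\mathcal H$ be as in (A) or (B), with VC dimension $D$. Let $\delta\in(0,1)$ and $\eta>0$, and let $P^*$ be a pruning of depth $d^*$ with $\epsilon(P^*)\le\eta$. Suppose that HATL holds the pruning $P$ after $t$ batches, where*

$$bt\ \ge\ C\,\frac{|P^*|}{\eta}\log\frac{2^{d^*+1}b|P^*|}{\eta\delta}$$

*and $C$ is a sufficiently large absolute constant. Then with probability at least $1-\delta$,*

$$\epsilon_{\mathrm T}(P)\le 3\epsilon(P^*)+\eta+(1-\alpha)\Big(\frac12 d_{\mathcal H\Delta\mathcal H}+\varepsilon^*_{\mathrm{ST}}\Big)+2\sqrt{\frac{D\log(2N_{\mathrm T})-\log\delta}{2N_{\mathrm T}}}.$$

The expression $3\epsilon(P^*)+\eta$ bounds the pooled error. The other two terms bound the difference $\epsilon_{\mathrm T}(P)-\epsilon(P)$, and they do so however the labels were imputed.

**4.1 Proof of Theorem 4.1:** Write $n=N_{\mathrm T}$ and

$$r_k=\sqrt{\frac{2\,(k\log(2n)-\log\delta)}{n}},$$

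so that the last term of the bound is $r_D$. If $r_D\ge1$, there is nothing to prove. *This already settles case (A) whenever the target points are distinct*, because (3.1) then gives $D\ge n$ and $r_D\ge\sqrt{2\log2}>1$. The rest of the proof handles repeated points and case (B).

The only fact that we need about the algorithm is the following.

**LEMMA 4.1.** (Pooled error [5, Theorem 1]) *Fix the sample and the tree. Under the assumptions of Theorem 4.1, $\epsilon(P)\le3\epsilon(P^*)+\eta$ with probability at least $1-\delta/3$ over the queries.*

A proof is in the appendix. To compare the domains, we attach the *wrong* label to each target point and the *right* label to each source point.

**Definition 4.1.** *Let $\mu$ be the law of $(x,-f_{\mathrm T}(x))$ for $x\sim\mathcal D_{\mathrm T}$, and let $\nu$ be the law of $(x,f_{\mathrm S}(x))$ for $x\sim\mathcal D_{\mathrm S}$. Let $\hat\mu$ and $\hat\nu$ be the corresponding empirical measures. For a set $G$ of labeled points, put*

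$$\Delta(G)=(1-\alpha)\big(\hat\mu(G)+\hat\nu(G)-\mu(G)-\nu(G)\big).$$

The *traces* of a family of sets on a finite set are the intersections of its members with that set.

**LEMMA 4.2.** *For each $k\ge1$, let $\mathcal G_k$ be a family fixed before sampling that has at most $(M+1)^k$ traces on any $M$ labeled points. With probability at least $1-2\delta/3$, we have $\Delta(G)\le r_k$ for all $k$ with $r_k<1$ and all $G\in\mathcal G_k$.*

*Proof.* Keep all $n$ target points and $s=\min(N_{\mathrm S},10n)$ source points chosen uniformly without replacement. Label them as in Definition 4.1 and call them $Z_1,\dots,Z_{n+s}$. These points are independent. Give the target points weight $c_i=(1-\alpha)/n$ and the source points weight $c_i=(1-\alpha)/s$. Then

$$\sum_i c_i^2=(1-\alpha)^2\Big(\frac1n+\frac1s\Big)\le\frac{1.1}{n}.$$

This is clear if $s=10n$, and if $s=N_{\mathrm S}$ the sum equals $(1-\alpha)/n$.

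Group each $Z_i$ with ten fresh independent copies. Let $a_i(G)$ be the fraction of these eleven points that lie in $G$, and set

$$W(G)=1.1\sum_i c_i\big(\mathbb 1\{Z_i\in G\}-a_i(G)\big).$$

Averaging over the copies turns the bracket into $\frac{10}{11}(\mathbb 1\{Z_i\in G\}-\Pr\{Z_i\in G\})$. Averaging also over the choice of source points gives $\mathbb E[W(G)\mid\text{sample}]=\Delta(G)$.

Now condition instead on the groups, as unordered multisets. The $Z_i$ are then independent and uniform in their groups. The groups contain at most $121n$ points, and $W(G)$ depends on $G$ only through its trace on them. Hoeffding's lemma [7] says that $\mathbb E e^{\lambda X}\le e^{\lambda^2c^2/8}$ for a centered variable $X$ with values in an interval of length $c$. Applying Jensen's inequality, and then Hoeffding's lemma for each trace, we get for $\lambda>0$

$$\mathbb E\sup_{G\in\mathcal G_k}e^{\lambda\Delta(G)}\le\mathbb E\sup_{G\in\mathcal G_k}e^{\lambda W(G)}\le(121n+1)^k\,e^{\lambda^2/(6n)},$$

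since $1.1^3/8<1/6$. By Markov's inequality with $\lambda=3nr_k$, the claim fails for a given $k$ with probability at most

$$(121n+1)^k e^{-3nr_k^2/2}=\rho^k\delta^3,\qquad\text{where }\rho=\frac{121n+1}{8n^3}.$$

It remains to sum over the $k$ with $r_k<1$, all of which satisfy $2k\log(2n)<n$. For $n\le4$ there are none. For $n=5,6$ only $k=1$ is possible, and $\rho<2/3$. For $n\ge7$ we have $\rho<1/3$, so $\sum_{k\ge1}\rho^k<1/2$. ∎

We now apply Lemma 4.2 to the output of HATL.

*Proof of Theorem 4.1.* In case (A), let $G=\mathcal Y$ and let $\mathcal G_k$ consist of all sets of at most $k$ labeled points. This family has $\sum_{j\le k}\binom Mj\le(M+1)^k$ traces on $M$ points, and $G\in\mathcal G_D$ by (3.1).

In case (B), let $G$ be the graph of $h_P$, let $\mathcal G_D$ consist of the graphs of the members of $\mathcal H$, and leave the other families empty. The trace condition is Sauer's lemma [10]: a class of VC dimension $D$ labels any $M$ points in at most $\sum_{j\le D}\binom Mj$ ways.

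In both cases, $G$ contains $\mathcal Y$ and is contained in the graph of $h_P$. Hence

$$\hat\mu(G)=\epsilon_{\mathrm T}(P),\quad\hat\nu(G)=1-\epsilon_{\mathrm S}(P),\quad\mu(G)\le R_{\mathrm T}(h_P),\quad\nu(G)\le1-R_{\mathrm S}(h_P),$$

and therefore

$$\epsilon_{\mathrm T}(P)-\epsilon(P)=(1-\alpha)\big(\epsilon_{\mathrm T}(P)-\epsilon_{\mathrm S}(P)\big)\le(1-\alpha)\big(R_{\mathrm T}(h_P)-R_{\mathrm S}(h_P)\big)+\Delta(G).$$

For any $h\in\mathcal H$, the triangle inequality gives $R_{\mathrm T}(h_P)\le\mathcal D_{\mathrm T}\{h_P\ne h\}+R_{\mathrm T}(h)$ and $R_{\mathrm S}(h_P)\ge\mathcal D_{\mathrm S}\{h_P\ne h\}-R_{\mathrm S}(h)$. Subtracting and taking the infimum over $h$ yields

$$R_{\mathrm T}(h_P)-R_{\mathrm S}(h_P)\le\tfrac12d_{\mathcal H\Delta\mathcal H}+\varepsilon^*_{\mathrm{ST}}.\tag{4.1}$$

With probability at least $1-\delta$, the conclusions of both lemmas hold. Then $\epsilon(P)\le3\epsilon(P^*)+\eta$, and either $r_D\ge1$ or $\Delta(G)\le r_D$. The bound follows in either event. ∎

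**4.2 Discussion of Theorem 4.1:** No constant above depends on $\alpha$. The theorem thus retains its content when the source sample is much larger than the target sample, where the immediate bound $\epsilon_{\mathrm T}(P)\le\epsilon(P)/\alpha$ is of little use. Subsampling the source is what keeps $N_{\mathrm S}$ out of the logarithm.

In case (A), both $\mathcal H$ and $D$ are random. This causes no difficulty, because (4.1) is deterministic and Lemma 4.2 holds for all relevant $k$ at once. By (3.1), however, the bound in this case is informative only when sample points repeat many times. Case (B) covers the reading of the theorem in which $D$ is a fixed measure of complexity.

## 5 Discussion and Conclusion

We have proved the HATL error bound by comparing the target and pooled errors directly. For the class of [8], the proof is a shattering argument when the target points are distinct, and one deviation estimate for finite sets in general. It uses no imported uniform convergence theorem. With the appendix, the only outside results are Hoeffding's lemma and binomial tail bounds, together with Sauer's lemma for the extension to fixed classes. The query rule enters only through Lemma 4.1, so a pooled guarantee for any other rule gives a target guarantee in the same way.

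## 6 Appendix

A reader who accepts [5, Theorem 1], as [8] does, may skip this section.

**6.1 HSAL:** Let $w_v$ be the fraction of the pooled sample in node $v$. Let $e(v,y)$ be the fraction of the points of $v$ whose label is not $y$, and put $e_v=\min_y e(v,y)$. Let $\hat e(v,y)$ be the corresponding fraction among the $q_v$ queries that have so far fallen in $v$.

HSAL keeps an upper confidence bound $U(v,y)$ on $e(v,y)$, written $1-p^{\mathrm{LB}}_{v,y}$ in [8]. Since [8] gives no formula for it, we make a standard choice. We set $U=1$ if $q_v=0$, and otherwise

$$U(v,y)=\max\big\{p\in[0,1]:p\le\hat e(v,y)+\sqrt{2p\gamma_v}\big\},\qquad\gamma_v=\frac1{q_v}\log\frac{96\cdot4^{\mathrm{depth}(v)}q_v^2}{\delta}.$$

The update rules are those of [5], with the scores of [8].

* A label $y$ becomes *admissible* for $v$ once $U(v,y)<2/3$, and it stays admissible. Only nodes with an admissible label may be split.
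* A cluster $v$ takes its admissible label $y$ of smallest $U$, at *cost* $w_vU(v,y)$. If it has none, it takes an admissible label of its parent (or $+1$ at the root), at cost $w_v$.
* After each batch, every queried cluster is replaced by a permitted pruning of its subtree of least total cost.

Nothing changes inside an unqueried cluster. So after every batch, each $v\in P$ costs no more than any permitted pruning of its subtree.

**6.2 Proof of Lemma 4.1:** We may assume $\eta<1$. We use the standard tail bounds [3, Chapter 2] for the mean $\hat e$ of $j$ independent Bernoulli($e$) variables: each of the events $\hat e<e-\sqrt{2e\gamma}$ and $\hat e>e+\sqrt{2e\gamma}+\gamma$ has probability at most $\exp(-j\gamma)$.

Sum these bounds over both labels, all nodes and all values of $q_v$, using $\sum_v4^{-\mathrm{depth}(v)}\le2$ and $\sum_jj^{-2}\le2$. Except with probability $\delta/6$, whenever $q_v\ge1$ we have $e\le U$ and $U\le e+2\sqrt{2U\gamma_v}+\gamma_v\le e+U/7+15\gamma_v$. Thus

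$$e(v,y)\le U(v,y)\le\tfrac76e(v,y)+18\gamma_v.\tag{6.1}$$

Put $q=bt$, $\theta=\eta/|P^*|$ and $\ell=\log(96\cdot4^{d^*}q^2/\delta)$. For large $C$, the query budget gives $q\theta\ge500\ell$. Call $v$ *heavy* if it lies at or above $P^*$ and $w_v\ge\theta$. By the lower tail bound, every heavy node ends with $q_v\ge qw_v/2$, except with probability $2^{d^*+1}\exp(-q\theta/8)\le\delta/6$. Assume from now on that neither exception occurs.

A heavy node then has $18\gamma_v\le36\ell/(qw_v)<\theta/(12w_v)\le1/12$. Since $e_v\le1/2$, (6.1) shows that its majority label is admissible and that its cost is at most $\frac76w_ve_v+\theta$.

Form a pruning $Q$ by descending from the root and stopping at the first node that is in $P^*$ or is not heavy. Give each $u\in Q$ the allowance

$$A(u)=\theta+3w_ue_u\,\mathbb 1\{u\in P^*\}.$$

Each $u\in Q$ costs at most $A(u)$. Since $|Q|\le|P^*|$, the allowances sum to at most $\eta+3\epsilon(P^*)$. We charge the errors of $P$ to these allowances in two cases.

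*A cluster $v\in P$ lies at or above $Q$.* The nodes of $Q$ in its subtree form a permitted pruning, because their strict ancestors are heavy. By (6.1), the error contributed by $v$ is at most its cost, and hence at most the sum of their allowances.

*A node $u\in Q$ is split by $P$.* If $u$ is not heavy, it contributes at most $w_u<\theta$. Otherwise $u\in P^*$; let $y$ be its majority label. The clusters in $u$ labeled $y$ contribute at most $w_ue_u$. Every other cluster in $u$ is, or is a child of, a node in the subtree of $u$ for which $-y$ is admissible. The maximal such nodes are disjoint. By (6.1), each has $e(v,-y)<2/3$, so it contains at most twice as many points with true label $y$ as with true label $-y$. These clusters therefore contribute at most $2w_ue_u$, and the total in $u$ is at most $A(u)$.

The two cases cover the sample and use each allowance once. Hence $\epsilon(P)\le3\epsilon(P^*)+\eta$. ∎
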